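# Semantic Bootstrapping: A One-Round Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semantic bootstrapping extracts *isA* pairs in rounds, each round drawing on the pairs found before it. Wu, Li, Wang, and Zhu analyzed it in a model where an unfinished sentence advances with probability at least $\theta$ per round, to a uniformly random position. They obtained a logarithmic bound on the number of rounds and a formula for the precision. In this paper, we derive both results from one identity about one sentence in one round. For efficiency, a one-paragraph proof recovers their conclusion and also bounds the expected number of rounds by $1+\log_{1/\gamma}|\Gamma|$, where $\Gamma$ is the multiset of pairs and $\gamma=1-\theta/2$. For precision, the proof consists of two sums and a division. Like the original, it reads second-round counts as expectations, and assumes that in the second round every unfinished sentence advances and yields half of its remaining correct pairs on average. It assumes nothing about how later rounds proceed.

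**Index Terms**—Algorithm, information extraction, semantic bootstrapping, drift analysis

## 1 Introduction

Large collections of *isA* pairs, such as (*animal*, *cat*), are commonly built by reading a corpus repeatedly. In *syntactic* bootstrapping, each pass supplies new patterns for the next. In *semantic* bootstrapping, which underlies Probase [2], the patterns stay fixed, and the pairs collected so far help to interpret sentences that were too ambiguous before. It is natural to ask how many passes are needed and how accurate the output is.

Wu, Li, Wang, and Zhu [1] answered both questions in a probabilistic model, which we recall in Section 2. Their Theorem 1 states that extraction is expected to finish in $\lceil\log_{1/\gamma}|\Gamma|\rceil+1$ rounds. Their Theorem 2, under further assumptions, expresses the final precision through the first two rounds. Both rest on a recurrence for the number of remaining pairs of each super-concept. For precision, the recurrence is rewritten as a relation between sums over all later rounds and solved for those sums. The calculation is then repeated for the correct pairs.

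In this paper, we show that a single round contains all that is needed. A sentence with $L$ pairs left yields $(L+1)/2$ pairs on average when it advances. Read in one direction, this says that the number of remaining pairs *plus one* contracts, which gives the efficiency theorem. Read in the other, it recovers $L$ from the expected yield of round 2, which leads to the precision theorem. Neither proof groups sentences by super-concept or uses a lemma of [1].

The efficiency proof also gives more. The argument in [1] finds a round after which the expected number of remaining pairs is below one. Under the same assumptions, we obtain this together with a bound on the expected number of rounds itself. In the precision formula we make one correction: sentences finished in round 1 must be left out of one count. The lower bound on precision is unchanged.

## 2 Semantic Bootstrapping

We first recall the algorithm, and then state the model in which it is analyzed. All our results concern this model.

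### 2.1 The Algorithm

The input consists of sentences matching the Hearst patterns [3], for example "$x$ such as $y_1,\ldots,y_n$." In each round, the algorithm uses the pairs from earlier rounds to identify the super-concept $x$ of a sentence. It then looks for the farthest candidate $y_k$ with enough support, called the *boundary*, and extracts those of $(x,y_1),\ldots,(x,y_k)$ that it has not yet taken from this sentence. It stops when a round extracts nothing.

### 2.2 Problem Formulation

As in [1], we regard the pairs to be extracted as given. Each sentence in a finite set $S$ carries a finite nonempty list of pairs, and $\Gamma$ is the multiset union of these lists. A round removes an initial segment, possibly empty, from what is left of each list. A sentence *succeeds* in a round if its segment is nonempty.

The outcome of round 1 is fixed and contains at least one pair. Later rounds are random. Table 1 lists our notation. As in [1], the final pass that finds nothing is not counted in $N$.

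TABLE 1
Notation

| Notation | Description |
|---|---|
| $\Delta_i$ | The multiset of pairs extracted in round $i$ |
| $\Omega_i$ | The multiset of pairs left after round $i$ |
| $U_i$ | The set of sentences with pairs left after round $i$ |
| $\mathcal F_i$ | The history of rounds $1,\ldots,i$ |
| $N$ | The first $i\ge1$ with $\Omega_i=\emptyset$ ($\infty$ if there is none) |

### 2.3 Assumptions

Fix $0<\theta<1$, and put $q=1-\theta$ and $\gamma=\frac12(1+q)=1-\frac{\theta}{2}$. The following assumptions refer to round $i+1$, where $i\ge1$.

**Assumption 1.** *Given $\mathcal F_i$, each $s\in U_i$ succeeds with some probability $\sigma_s\ge\theta$.*

**Assumption 2.** *Given $\mathcal F_i$ and the success of $s$, the new boundary is uniformly distributed over the remaining positions of $s$.*

Assumption 2 is that of [1], and Assumption 1 is weaker than what is used there. In [1], $\sigma_s=1-q^m$, where $m$ is the number of distinct sub-concepts extracted in round $i$ for the super-concept of $s$, and the proof of Theorem 1 takes $m\ge1$. Remark 1 below covers $m=0$. We do not assume that different sentences are independent.

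## 3 Efficiency

In this section, we compute the expected yield of one sentence and deduce the convergence rate from it.

### 3.1 The Expected Number of Extracted Pairs

Fix $i\ge1$ and $s\in U_i$. Let $L_s$ be the number of pairs left in $s$, let $K_s$ be the number it yields in round $i+1$, and let $\sigma_s=\Pr(K_s>0\mid\mathcal F_i)$. The following is the single-sentence form of [1, Eq. (7)].

**Lemma 1.** *Under Assumption 2,*

$$2\,E[K_s\mid\mathcal F_i]=\sigma_s\,(L_s+1). \tag{1}$$

**Proof.** On success, $K_s$ is uniform on $\{1,\ldots,L_s\}$ and has mean $(L_s+1)/2$. Otherwise $K_s=0$. □

### 3.2 The Convergence Rate

The right side of (1) suggests measuring progress by $|\Omega_i|+1$. The logarithm of this quantity vanishes exactly when extraction is complete.

**Theorem 1.** *If Assumptions 1 and 2 hold in every round after the first, then*

$$E[N]\le 1+\log_{1/\gamma}|\Gamma|.$$

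*Moreover, $E|\Omega_{N'}|<1$ for $N'=\lceil\log_{1/\gamma}|\Gamma|\rceil+1$.*

**Proof.** Let $V_i=|\Omega_i|+1$, and take logarithms to base $1/\gamma$. If $N>i$, then $U_i$ is nonempty, so $\sum_{s\in U_i}(L_s+1)\ge V_i$. By (1) and Assumption 1,

$$E[V_{i+1}\mid\mathcal F_i]\le V_i-\tfrac{\theta}{2}V_i=\gamma V_i. \tag{2}$$

By concavity of the logarithm, $E[\log V_{i+1}\mid\mathcal F_i]\le\log V_i-1$ in this case. If $N\le i$, both logarithms are zero. Hence $\Pr(N>i)\le E\log V_i-E\log V_{i+1}$. These differences telescope and $\log V_i\ge0$, so

$$E[N]-1=\sum_{i\ge1}\Pr(N>i)\le\log V_1\le\log|\Gamma|, \tag{3}$$

where the last step uses $\Delta_1\ne\emptyset$. Finally, (2) gives $E[\,|\Omega_{i+1}|\mid\mathcal F_i]\le\gamma|\Omega_i|$, which also holds trivially when $N\le i$. Thus $E|\Omega_{N'}|\le\gamma^{N'-1}|\Omega_1|\le|\Omega_1|/|\Gamma|<1$. □

The second assertion is the one derived in [1]. It needs only (2) and the last two sentences of the proof.

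**Remark 1.** If the formula $\sigma_s=1-q^m$ is also applied with $m=0$, then a super-concept that gains nothing in some round never gains anything again. To cover this variant, strike its remaining pairs from the lists at the end of that round. All surviving sentences then have $\sigma_s\ge\theta$. Striking pairs only lowers $V_{i+1}$, so (2) and the rest of the proof stand, with $|\Gamma|$ the original total length of the lists. In this variant an empty round ends the process, as it does in the algorithm.

## 4 Precision

We now apply Lemma 1 to round 2 alone. Throughout this section $i=1$, and we assume $U_1\ne\emptyset$, since otherwise $\Gamma=\Delta_1$.

### 4.1 The Correct Pairs

A prime restricts a multiset or a count to its correct pairs. Thus $s$ has $L'_s$ correct pairs left after round 1 and yields $K'_s$ of them in round 2. The numbers $L'_s$ and $|\Delta'_1|$ are fixed, while the positions of the correct pairs may be fixed or random.

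The precision analysis in [1] uses two further assumptions.

**Assumption 3.** *Given that $s\in U_1$ succeeds in round 2, the mean of $K'_s$ is $L'_s/2$.*

**Assumption 4.** *Every $s\in U_1$ succeeds in round 2.*

Assumption 3 is [1, Eq. (29)], which is used there for every round. Theorem 2 needs it only on average over the sentences. Assumption 4 is the replacement of $1-q^m$ by $1$ made in [1, Eqs. (26) and (32)].

The derivation in [1] identifies the counts of round 2 with their expectations. We make this explicit by writing $d=E|\Delta_2|$ and $d'=E|\Delta'_2|$, and we set

$$P_1=\frac{|\Delta_1'|}{|\Delta_1|},\qquad P_2=\frac{d'}{d},\qquad \alpha=\frac{|\Delta_1|}{d},\qquad \beta=\frac{|U_1|}{d}.$$

### 4.2 A Lower Bound for Overall Precision

**Theorem 2.** *If Assumptions 2, 3, and 4 hold in round 2, then the precision $P=|\Gamma'|/|\Gamma|$ satisfies*

$$P=\frac{\alpha P_1+2P_2}{\alpha+2-\beta}\ \ge\ \frac{2}{2+\alpha}\,P_2. \tag{4}$$

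**Proof.** Since $\sigma_s=1$, Lemma 1 gives $L_s=2E[K_s]-1$, and Assumption 3 gives $L'_s=2E[K'_s]$. Sum over $s\in U_1$ and add the pairs of round 1:

$$|\Gamma|=|\Delta_1|+2d-|U_1|,\qquad |\Gamma'|=|\Delta'_1|+2d'. \tag{5}$$

Dividing both by $d$ and taking the ratio gives the equality. The denominator $|\Gamma|/d$ is positive, so the inequality follows from $\alpha P_1\ge0$ and $\beta\ge0$. □

In [1], every sentence is treated as unfinished after round 1, so $\beta$ is written with $|S|$. When $U_1=S$, (4) is exactly the formula given there. In general $|U_1|$ is the right count, as the next example shows.

**Example 1 (Overall Precision).** Take four sentences. The first has a single correct pair, which is the only pair extracted in round 1. Each of the other three lists an incorrect pair followed by a correct one, and yields one or two pairs in round 2 with equal probability. Assumptions 2, 3, and 4 hold. We have $d=\frac92$, $P_1=1$, $P_2=\frac13$, $\alpha=\frac29$, and $\beta=\frac23$. Formula (4) returns the true precision $\frac47$. With $|S|$ in place of $|U_1|$, it would return $\frac23$.

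The next two remarks are not needed for the theorem. They bound the errors in the two approximations made in [1].

**Remark 2.** Replace Assumption 4 by $\sigma_s\ge\sigma>0$ for all $s\in U_1$. Lemma 1 and Assumption 3 now give

$$L_s=\frac{2E[K_s]}{\sigma_s}-1,\qquad L'_s=\frac{2E[K'_s]}{\sigma_s}. \tag{6}$$

Summing over $U_1$ yields $|\Gamma|\le|\Delta_1|+2d/\sigma-|U_1|$ and $|\Gamma'|\ge|\Delta'_1|+2d'$. Therefore

$$P\ge\frac{\alpha P_1+2P_2}{\alpha+2/\sigma-\beta}\ge\frac{2\sigma}{2+\sigma\alpha}\,P_2.$$

Summing (6) over the unfinished sentences of one super-concept, with $\sigma_s=1-q^m$, gives Lemmas 3 and 4 of [1] under the conventions above.

**Remark 3.** On a large corpus, observed counts can stand in for expectations. In addition to the hypotheses of Theorem 2, suppose that the vectors $(K_s,K'_s)$ are independent and that every $L_s\le\ell$. Evaluated on observed counts, the formula in (4) equals $A/B$, where

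$$A=|\Delta'_1|+2|\Delta'_2|,\qquad B=|\Delta_1|+2|\Delta_2|-|U_1|.$$

By (5), $E[A]=|\Gamma'|$ and $E[B]=|\Gamma|$. A variable with values in $[0,2L_s]$ has variance at most $L_s^2$, so $A$ and $B$ each have variance at most $\ell|\Gamma|$. Let $0<\varepsilon<1$. By Chebyshev's inequality, both lie within $\varepsilon|\Gamma|$ of their means with probability at least $1-2\ell/(\varepsilon^2|\Gamma|)$. On that event,

$$\left|\frac AB-P\right|=\frac{|A-PB|}{B}\le\frac{2\varepsilon}{1-\varepsilon}.$$

## 5 Discussion and Critiques

We comment on the source of the simplification and on the limits of the results.

First, the larger saving is in the precision theorem. The sums over later rounds in [1, Lemmas 3 and 4] add up to the number of pairs, or of correct pairs, left after round 1. Those numbers are already determined by the expected yield of round 2. The recurrences and their solution can therefore be dropped, along with every assumption on how the remaining pairs are divided among rounds $3,4,\ldots$

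Second, our efficiency proof starts from the same mean as [1], but keeps the additive term discarded in [1, Eq. (10)]. This term is what yields the bound on $E[N]$. Geometric decay of $E|\Omega_i|$ alone would not suffice. For instance, let $\gamma=0.7$ and $|\Gamma|=2$, and suppose that the one pair left after round 1 survives each later round with probability $\frac23$. Then $E|\Omega_{i+1}|<\gamma E|\Omega_i|$ for all $i\ge1$, yet $E[N]=4$ while $N'=3$. This process violates Assumption 1 and inequality (2).

Third, the assumptions are idealizations, and we do not prove that a real corpus satisfies them. In particular, Assumption 3 cannot be omitted. Reverse the three two-pair lists in Example 1, so that the correct pair comes first. Assumptions 2 and 4 still hold and $P$ is still $\frac47$. But now $P_2=\frac23$, so the right side of (4) is $\frac35>\frac47$. We refer to [1] for experiments comparing the bounds with Web data.

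## 6 Related Work

Pattern-based extraction of *isA* pairs goes back to Hearst [3], and the semantic bootstrapping algorithm comes from Probase [2]. The closest work to ours is [1], which also appeared as an extended abstract [4]. The model, the mean in Lemma 1, the rate $\gamma$, and the precision formula are all due to its authors. We know of no other proof of their two theorems.

The passage from (2) to (3) belongs to *drift analysis*, associated with Hajek [5] and with He and Yao [6]. Lengler [7] surveys the subject and its earlier history, and also illustrates shifting a potential by one to remove a boundary effect. Our telescoping sum is the standard proof of the additive drift theorem, in the form given by Lengler and Steger [8]. They also apply a logarithmic potential to a chain with uniformly distributed jumps. We claim no novelty for these techniques. Our observation is that $\log_{1/\gamma}(|\Omega_i|+1)$ fits the model of [1] with no loss in the stated bound.

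General results on randomly shrinking processes include Karp's probabilistic recurrence relations [9] and the multiplicative drift theorem of Doerr, Johannsen, and Winzen [10]. Applied to $|\Omega_i|$ with $\Omega_1\neq\emptyset$, the latter gives $E[N]-1\le(1+\ln|\Omega_1|)/(1-\gamma)$. This is weaker than the bound $\ln(|\Omega_1|+1)/\ln(1/\gamma)$ in (3).

## 7 Conclusion

We gave short proofs of the efficiency and precision theorems for semantic bootstrapping, in the model and under the assumptions of [1]. Both come from the expected yield of one sentence in one round. Applied in every round, it bounds the expected number of rounds. Applied in round 2, together with the corresponding assumption on correct pairs, it determines the overall precision.

## References

[1] W. Wu, H. Li, H. Wang, and K. Q. Zhu, "Semantic bootstrapping: A theoretical perspective," *IEEE Trans. Knowl. Data Eng.*, vol. 29, no. 2, pp. 446–457, 2017.

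[2] W. Wu, H. Li, H. Wang, and K. Q. Zhu, "Probase: A probabilistic taxonomy for text understanding," in *Proc. ACM SIGMOD Int. Conf. Manage. Data*, 2012, pp. 481–492.

[3] M. A. Hearst, "Automatic acquisition of hyponyms from large text corpora," in *Proc. 14th Conf. Comput. Linguistics*, 1992, pp. 539–545.

[4] W. Wu, H. Li, H. Wang, and K. Q. Zhu, "Semantic bootstrapping: A theoretical perspective" (extended abstract), in *Proc. 33rd IEEE Int. Conf. Data Eng.*, 2017.

[5] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.

[6] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artif. Intell.*, vol. 127, no. 1, pp. 57–85, 2001.

[7] J. Lengler, "Drift analysis," arXiv:1712.00964, 2017.

[8] J. Lengler and A. Steger, "Drift analysis and evolutionary algorithms revisited," *Combin. Probab. Comput.*, vol. 27, no. 4, pp. 643–666, 2018; arXiv:1608.03226.

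[9] R. M. Karp, "Probabilistic recurrence relations," *J. ACM*, vol. 41, no. 6, pp. 1136–1150, 1994.

[10] B. Doerr, D. Johannsen, and C. Winzen, "Multiplicative drift analysis," *Algorithmica*, vol. 64, no. 4, pp. 673–697, 2012; arXiv:1101.0776.
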